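# The Poincaré Lower Bound on the MMSE Is Tight Within 3 dB in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much is lost by the lower bound on the minimum mean squared error (MMSE) that Zieder, Dytso and Cardone derived from the Poincaré inequality. In white Gaussian noise, for every input, dimension and signal-to-noise ratio (SNR) $s$, the bound is shown to lie between the MMSE at $2s$ and the MMSE at $s$. The factor $2$ is optimal. Moreover, there are high-dimensional inputs whose bounds nearly coincide as functions of $s$, while their MMSE curves are nearly 3 dB apart at a given high SNR. The guarantee is then extended to natural exponential families. If the Hessian of the negative log base measure lies between $\kappa\mathsf I$ and $L\mathsf I$, with $\kappa>0$, the bound is at least $\kappa/L$ times the MMSE from two observations. For scalar log-concave families, the bound with a suitable Poincaré constant is at least $1/216$ times the MMSE from three observations, and no universal constant works with two.

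## I. Introduction

A lower bound on the MMSE is most useful when one knows how far below the MMSE it can fall. Such knowledge is usually limited to special priors or extreme noise levels.

In this work, we give a guarantee for the bound of Zieder, Dytso and Cardone [1] that holds at every noise level and for every prior. Consider an input $\mathbf X\in\mathbb R^d$ and a natural exponential family

$$f_{\mathbf Y|\mathbf X}(\mathbf y|\mathbf x)=h(\mathbf y)\,e^{\langle \mathbf x,\mathbf y\rangle-\phi(\mathbf x)},\qquad \mathbf y\in\mathbb R^d. \tag{1}$$

Define the information density and its conditional variance by

$$\iota(\mathbf x;\mathbf y)=\log\frac{f_{\mathbf Y|\mathbf X}(\mathbf y|\mathbf x)}{f_{\mathbf Y}(\mathbf y)},\qquad v(\mathbf x)=\mathrm{Var}\big(\iota(\mathbf X;\mathbf Y)\,\big|\,\mathbf X=\mathbf x\big).$$

Suppose that the law of $\mathbf Y$ given $\mathbf X=\mathbf x$ satisfies the Poincaré inequality $\kappa(\mathbf x)\mathrm{Var}(g)\le\mathbb E\|\nabla g\|^2$ for smooth $g$. Then [1, Thm. 2] states that

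$$\mathrm{mmse}(\mathbf X|\mathbf Y)\ge\mathbb E[\kappa(\mathbf X)\,v(\mathbf X)]. \tag{2}$$

The main case is the Gaussian channel $\mathbf Y=\mathbf X+\mathbf Z/\sqrt s$, where $\mathbf Z\sim\mathcal N(\mathbf 0,\mathsf I_d)$ is independent of $\mathbf X$. There (2) reads

$$m(s)\ge P(s),\qquad m(s):=\mathrm{mmse}(\mathbf X|\mathbf Y),\quad P(s):=\tfrac1s\,\mathbb E[v(\mathbf X)].$$

### A. Related Work

Three lines of work are relevant.

The *first* concerns the bound itself. Its Gaussian version appears in [2], and its exponential family version in [1], [3]. In [1], it is proved that $P(s)$ tends to the variance of $\mathbf X$ as $s\to0$ for sub-Gaussian inputs. On numerical evidence, the authors suggest that the bound may carry a performance guarantee at finite noise, and they leave the low-noise regime open. The low-noise limit for Bernoulli–Gaussian inputs is computed in [4]. We know of no earlier guarantee for (2) that covers arbitrary inputs at finite noise.

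The *second* concerns neighboring quantities. The high- and low-noise tightness of the Ziv–Zakai bounds is studied in [5]. The quantity $sP(s)$ is the conditional information variance of finite-blocklength coding [6], so our results also compare that variance with the MMSE. Poincaré inequalities are derived from MMSE bounds in [7].

The *third* supplies our tools. Hermite expansions relating a variance to the noise stability of a gradient are standard; see Chatterjee [8]. Stability of estimators is linked to jumps of the MMSE in [9]. Conditioning on a sum of independent copies is familiar from Fisher information inequalities [10]. We also use the all-or-nothing behavior of orthogonal signals [11], Calderón's formula [12], and the Hoeffding decomposition [13]. The additional observation made here is that suitably averaged derivatives of $\iota$ are the errors of estimators that do not know $\mathbf X$.

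### B. Contributions and Outline

Section II treats Gaussian noise. It represents $P(s)$ as an average of estimation errors and deduces that

$$m(2s)\le P(s)\le m(s)$$

for all inputs. It then draws consequences at high and low noise and shows that the factor $2$ cannot be improved. Section III proves the representation and gives guarantees for two classes of families of the form (1). It ends with an example showing that log-concave families can require three observations. Two longer proofs are in the appendices.

### C. Notation

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. The MMSE is the infimum of the mean squared error over all measurable estimators, so no moments of $\mathbf X$ are assumed unless stated. We write $\mathrm{mmse}_n$ for the MMSE from $n$ observations that are independent given $\mathbf X$. In Gaussian noise, $\mathrm{mmse}_n=m(ns)$. A subscript on $m$ or $P$ names the input.

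## II. A Converse to the Poincaré Lower Bound

Throughout this section the noise is Gaussian. Fix $s>0$ and let $\hat{\mathbf x}(\mathbf y)=\mathbb E[\mathbf X|\mathbf Y=\mathbf y]$ be the posterior mean at SNR $s$.

For $\rho\in(0,1]$, consider the less noisy observation $\mathbf W=\mathbf X+\sqrt{\rho/s}\,\mathbf Z$. One way to use it is to add the missing noise, apply $\hat{\mathbf x}$, and average:

$$\tilde{\mathbf x}_\rho(\mathbf w)=\mathbb E\Big[\hat{\mathbf x}\big(\mathbf w+\sqrt{(1-\rho)/s}\,\mathbf Z'\big)\Big],\qquad \mathbf Z'\sim\mathcal N(\mathbf 0,\mathsf I_d).$$

Let $e(\rho)=\mathbb E\|\mathbf X-\tilde{\mathbf x}_\rho(\mathbf W)\|^2$. Since $\mathbf W$ has SNR $s/\rho$,

$$e(\rho)\ge m(s/\rho),\qquad e(1)=m(s). \tag{3}$$

The following representation is proved in Section III.

**Theorem 1.** *For every input and every $s>0$, there are numbers $w_j\ge0$ such that*

$$P(s)=\sum_{j\ge1}w_j,\qquad e(\rho)=\sum_{j\ge1}j\rho^{j-1}w_j\quad(0<\rho\le1).$$

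*In particular, $P(s)=\int_0^1e(\rho)\,d\rho$. Moreover, $w_1=\mathbb E\|\mathbf X-\mathbb E[\hat{\mathbf x}(\mathbf Y)|\mathbf X]\|^2$.*

### A. A 3 dB Guarantee

**Theorem 2.** *For every dimension, every input and every $s>0$,*

$$m(2s)\le P(s)\le m(s). \tag{4}$$

*More generally, for every $\gamma>1$,*

$$m(\gamma s)\le B(\gamma)P(s),\qquad B(\gamma):=\max_{j\in\{1,2,\dots\}}j\gamma^{1-j}, \tag{5}$$

*and*

$$P(s)\ge\int_0^1m(s/\rho)\,d\rho. \tag{6}$$

*Proof.* We have

$$m(\gamma s)\overset{(a)}{\le}e(1/\gamma)\overset{(b)}{=}\sum_jj\gamma^{1-j}w_j\le B(\gamma)\sum_jw_j\overset{(b)}{=}B(\gamma)P(s),$$

where (a) is (3) and (b) is Theorem 1. This proves (5). Since $j\le2^{j-1}$, we have $B(2)=1$, which gives the left side of (4). The right side is the bound of [1]. Integrating (3) over $\rho$ gives (6). ∎

Thus the same quantity bounds the MMSE from both sides: $P(s)\le m(s)\le P(s/2)$. Also, by (5), a ratio $P(s)/m(s)\le\varepsilon$ forces $m(\gamma s)\le\varepsilon B(\gamma)m(s)$. The bound can therefore be very loose only just before a steep drop of the MMSE.

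**Remark 1.** A different statistic narrows the window. Let $\mathbf Y,\mathbf Y'$ be observations at SNR $s$ whose noises are jointly Gaussian with cross-correlation matrix $r\mathsf I_d$, where $0\le r<1$. Set

$$P_r(s)=\frac{\mathbb E[(\iota(\mathbf X;\mathbf Y)-\iota(\mathbf X;\mathbf Y'))^2]}{2s(1-r)}.$$

The expansion in Section III gives $P_r(s)=\sum_jw_j(1-r^j)/(1-r)$, which is the average of $e$ over $[r,1]$. As $e$ is convex and nondecreasing, Jensen's inequality and (3) yield

$$m\Big(\frac{2s}{1+r}\Big)\le P_r(s)\le m(s).$$

### B. The High- and Low-Noise Regimes

**Corollary 1.**

1. *If $\mathbb E\|\mathbf X\|^2<\infty$, then $P(s)\to\mathbb E\|\mathbf X-\mathbb E\mathbf X\|^2$ as $s\to0$.*
2. *If $m$ is regularly varying at infinity with index $-\alpha$, then $\liminf_{s\to\infty}P(s)/m(s)\ge1/(1+\alpha)$.*
3. *If $m(s)=e^{-(E+o(1))s}$ as $s\to\infty$, with $0\le E<\infty$, then $P(s)=e^{-(E+o(1))s}$.*
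4. *If $\mathbb E\|\mathbf X\|^2<\infty$ and $I(s)=I(\mathbf X;\mathbf Y)$, then $I(2s)\le\int_0^sP(t)\,dt\le2I(s)$.*

*Proof.* Item 1 follows from (4), because $m(s)$ has this limit [14]. For item 2, divide (6) by $m(s)$ and apply Fatou's lemma, using $m(s/\rho)/m(s)\to\rho^\alpha$. For item 3, combine $m(\gamma s)/B(\gamma)\le P(s)\le m(s)$ with $\gamma\downarrow1$. For item 4, integrate (4) and use $I'=m/2$ [15]. ∎

Item 1 removes the sub-Gaussian assumption from [1, Thm. 3].

### C. Optimality of the Guarantee

Let $C(\gamma)$ be the supremum of $m(\gamma s)/P(s)$ over all dimensions, nonconstant inputs and $s>0$.

**Proposition 1.** *We have $C(\gamma)=1$ for $\gamma\ge2$ and $C(\gamma)=2/\gamma$ for $3/2\le\gamma\le2$. Moreover,*

$$\frac1{2e\log2}\le\liminf_{\gamma\downarrow1}\,(\gamma-1)C(\gamma)\le\limsup_{\gamma\downarrow1}\,(\gamma-1)C(\gamma)\le\frac1e.$$

*Proof.* The upper bounds follow from (5). Indeed, the maximum defining $B$ is attained at $j=1$ for $\gamma\ge2$ and at $j=2$ for $3/2\le\gamma\le2$. Maximizing over real $j$ gives $B(\gamma)\le\gamma/(e\log\gamma)$.

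*Gaussian input.* For $X\sim\mathcal N(0,1)$, up to a term that does not depend on $z$,

$$\iota(x;x+z/\sqrt s)=\frac{\sqrt s\,xz}{1+s}-\frac{sz^2}{2(1+s)}.$$

Hence

$$m(s)=\frac1{1+s},\qquad P(s)=\frac{2+s}{2(1+s)^2}. \tag{7}$$

The ratio $m(\gamma s)/P(s)$ tends to $1$ as $s\to0$ and to $2/\gamma$ as $s\to\infty$. This gives both exact values.

*BPSK input.* Let $X=\pm1$ with equal probability. Given $X=1$, the log-likelihood ratio $T=2sY$ has density

$$c(s)\,e^{t/2-t^2/(8s)},\qquad c(s)=(8\pi s)^{-1/2}e^{-s/2}.$$

Also, $\iota=\log2-\log(1+e^{-T})$ and $1-\hat x(Y)=2/(1+e^T)$. By dominated convergence, as $s\to\infty$,

$$\frac{m(s)}{c(s)}\to\int_{\mathbb R}\frac{4e^{t/2}}{(1+e^t)^2}\,dt=2\pi.$$

Bounding the variance of $\log(1+e^{-T})$ by its second moment and substituting $u=e^{-t/2}$, we obtain

$$\frac{sP(s)}{c(s)}\le2\int_0^\infty\frac{\log^2(1+u^2)}{u^2}\,du=8\int_0^\infty\frac{\log(1+u^2)}{1+u^2}\,du=8\pi\log2.$$

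Now take $s=2/(\gamma-1)$. Then $\gamma s=s+2$ and $c(s+2)/c(s)\to1/e$, which gives the remaining bound. ∎

The BPSK calculation shows that $P(s)/m(s)\to0$, so some SNR shift is necessary even in one dimension. We do not determine $C(\gamma)$ exactly for $\gamma<3/2$.

One might still hope to reduce the shift by processing the whole curve $s\mapsto P(s)$. The next theorem, proved in Appendix A, limits this approach.

**Theorem 3.** *Let $q:[0,\infty)\to(0,1]$ be continuous and strictly decreasing, with $q(0)=1$ and $q(s)\to0$ as $s\to\infty$. For every $\varepsilon>0$, there are an integer $N$ and a finitely supported input $\mathbf X$, in some dimension, such that*

$$q(s)-\varepsilon\le\frac{P_{\mathbf X}(s)}N\le\frac{m_{\mathbf X}(s)}N\le q(s)+\varepsilon\qquad\text{for all }s>0.$$

Apply this with $q$ equal to the curve $P$ in (7), and let $\mathbf G\sim\mathcal N(\mathbf 0,\mathsf I_N)$. Then $P_{\mathbf G}=Nq$ has supremum $N$, and it differs from $P_{\mathbf X}$ by at most $\varepsilon N$ at every SNR.

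Given $1<\gamma<2$, choose $s_0$ with $q(s_0)<1/(1+\gamma s_0)$. For all small $\varepsilon$,

$$m_{\mathbf X}(s_0)<m_{\mathbf G}(\gamma s_0).$$

The two inputs therefore have disjoint intervals $[m(\gamma s_0),m(s_0)]$. No rule that knows only the curve $P$, to any fixed positive accuracy relative to its supremum, can return a point of this interval for every input in every dimension.

## III. Proof of Theorem 1 and Extensions to Exponential Families

*Proof of Theorem 1.* Fix $\mathbf x$ and let $g(\mathbf z)=\iota(\mathbf x;\mathbf x+\mathbf z/\sqrt s)$. We have

$$\iota(\mathbf x;\mathbf y)=s\langle\mathbf x,\mathbf y\rangle-\tfrac s2\|\mathbf x\|^2-\log\mathbb E\big[e^{s\langle\mathbf X,\mathbf y\rangle-s\|\mathbf X\|^2/2}\big].$$

The logarithm is smooth, convex and at most $s\|\mathbf y\|^2/2$. Thus $g$ grows at most quadratically and $\nabla g$ at most linearly. Differentiation gives the identity underlying [1],

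$$\nabla g(\mathbf z)=\sqrt s\,\big(\mathbf x-\hat{\mathbf x}(\mathbf x+\mathbf z/\sqrt s)\big). \tag{8}$$

Expand $g=\sum_\alpha c_\alpha(\mathbf x)H_\alpha$ in orthonormal Hermite polynomials, and define

$$w_j=\frac1s\,\mathbb E\sum_{|\alpha|=j}c_\alpha(\mathbf X)^2.$$

Parseval's identity gives $P(s)=\sum_{j\ge1}w_j$. By (8),

$$\mathbb E\big[\nabla g(\sqrt\rho\,\mathbf z+\sqrt{1-\rho}\,\mathbf Z')\big]=\sqrt s\,\Big(\mathbf x-\tilde{\mathbf x}_\rho\big(\mathbf x+\sqrt{\rho/s}\,\mathbf z\big)\Big). \tag{9}$$

Recall that $\partial_iH_\alpha=\sqrt{\alpha_i}\,H_{\alpha-\mathbf e_i}$, and that the average in (9) multiplies $H_\beta$ by $\rho^{|\beta|/2}$. The left side of (9) therefore has squared Gaussian $L^2$ norm

$$\sum_{|\alpha|\ge1}|\alpha|\rho^{|\alpha|-1}c_\alpha(\mathbf x)^2.$$

Averaging over $\mathbf X$ gives the formula for $e(\rho)$. Finally, $\sum_{|\alpha|=1}c_\alpha^2=\|\mathbb E\nabla g(\mathbf Z)\|^2$, and (8) identifies $w_1$. ∎

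We now turn to (1). There,

$$\iota(\mathbf x;\mathbf y)=\langle\mathbf x,\mathbf y\rangle-\phi(\mathbf x)-\Lambda(\mathbf y),\qquad\Lambda(\mathbf y):=\log\mathbb E\big[e^{\langle\mathbf X,\mathbf y\rangle-\phi(\mathbf X)}\big]. \tag{10}$$

The function $\Lambda$ is known to the estimator. If a linear procedure recovers the slope of every affine function, then applying it to $\Lambda$ gives an estimate of $\mathbf x$. By (10), the error is the same procedure applied to $\iota(\mathbf x;\cdot)$.

### A. Bounded Curvature: Two Observations

**Theorem 4.** *Let $h=e^{-\psi}$, where $\psi\in C^2(\mathbb R^d)$ and $\kappa\mathsf I\preceq\nabla^2\psi\preceq L\mathsf I$ with $\kappa>0$. Then, for every input,*

$$\frac\kappa L\,\mathrm{mmse}_2\le\kappa\,\mathbb E[v(\mathbf X)]\le\mathrm{mmse}_1.$$

*For $d\ge2$, the factor $\kappa/L$ is optimal.*

*Proof.* The right inequality is (2) with the Bakry–Émery constant, as in [1].

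For the left one, note that $f_{\mathbf Y|\mathbf X}\le(L/2\pi)^{d/2}$. So the convex function $\Lambda=\log f_{\mathbf Y}+\psi$ grows at most quadratically, and the integrals below converge.

Let $\mathbf S=\mathbf Y_1+\mathbf Y_2$ and $\mathbf D=\mathbf Y_1-\mathbf Y_2$. Given $\mathbf S$ and $\mathbf X$, the density of $\mathbf D$ is proportional to $e^{-\Psi}$, where

$$\Psi(\mathbf u)=\psi\Big(\frac{\mathbf S+\mathbf u}2\Big)+\psi\Big(\frac{\mathbf S-\mathbf u}2\Big).$$

This density does not depend on $\mathbf X$. Integration by parts gives

$$\mathbb E[\mathbf D\,\nabla\Psi(\mathbf D)^{\mathsf T}|\mathbf S]=\mathsf I,\qquad\mathbb E[\nabla\Psi\,\nabla\Psi^{\mathsf T}|\mathbf S]=\mathbb E[\nabla^2\Psi|\mathbf S]\preceq\tfrac L2\mathsf I.$$

By Cauchy–Schwarz, $\mathsf K:=\mathbb E[\mathbf D\mathbf D^{\mathsf T}|\mathbf S]\succeq\frac2L\mathsf I$. Define the estimator

$$\tilde{\mathbf X}=\mathsf K^{-1}\,\mathbb E\big[\mathbf D\,(\Lambda(\mathbf Y_1)-\Lambda(\mathbf Y_2))\,\big|\,\mathbf S\big].$$

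Condition on $\mathbf X=\mathbf x$. Put $\mathbf a=\mathbf x-\tilde{\mathbf X}$ and $\Delta=\iota(\mathbf x;\mathbf Y_1)-\iota(\mathbf x;\mathbf Y_2)$. By (10), $\mathsf K\mathbf a=\mathbb E[\mathbf D\Delta|\mathbf S]$, so

$$\mathbf a^{\mathsf T}\mathsf K\mathbf a=\mathbb E[\langle\mathbf a,\mathbf D\rangle\Delta\,|\,\mathbf S]\le\sqrt{\mathbf a^{\mathsf T}\mathsf K\mathbf a\;\mathbb E[\Delta^2|\mathbf S]}.$$

Hence $\frac2L\|\mathbf a\|^2\le\mathbb E[\Delta^2|\mathbf S]$. Since $\mathbb E[\Delta^2]=2v(\mathbf x)$, averaging gives $\mathrm{mmse}_2\le L\,\mathbb E[v(\mathbf X)]$.

For optimality, take $\psi(\mathbf y)=\frac L2y_1^2+\frac\kappa2\sum_{i\ge2}y_i^2$ and $\mathbf X=\sqrt{Ls}\,G\,\mathbf e_1$, with $G\sim\mathcal N(0,1)$. This is a Gaussian channel for $G$ at SNR $s$. By (7), $\mathrm{mmse}_2/\mathbb E[v(\mathbf X)]\to L$ as $s\to0$. ∎

### B. Log-Concave Coordinates: Three Observations

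Theorem 4 excludes base measures with edges or corners, such as the exponential and Laplace densities. For these we use the least-squares slope, also called the Lanczos derivative (see [2]):

$$\mathcal D_{a,b}\,g=\frac{12}{(b-a)^3}\int_a^b\Big(t-\frac{a+b}2\Big)g(t)\,dt.$$

It maps constants to $0$ and the identity function to $1$. The following lemma is proved in Appendix B.

**Lemma 1.** *Let $f$ be a log-concave density on $\mathbb R$ with supremum $M$. Let $a$ and $b$ be the minimum and maximum of three independent draws from $f$. Then, for all $g\in L^2(f)$,*

$$\mathbb E\big[(\mathcal D_{a,b}\,g)^2\big]\le54M^2\int g^2f.$$

Suppose that $h(\mathbf y)=\prod_ih_i(y_i)$, with each $h_i$ log-concave and possibly zero outside an interval. Let $M_i(\mathbf x)$ be the supremum of the density of $Y_i$ given $\mathbf X=\mathbf x$, and write $M_{\min}$ and $M_{\max}$ for the extremes over $i$.

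A log-concave density on $\mathbb R$ has Cheeger constant equal to twice its value at the median, and this is at least its supremum [16]. By Cheeger's inequality and tensorization, $\kappa(\mathbf x)=M_{\min}(\mathbf x)^2/4$ is a valid constant in (2).

**Theorem 5.** *For such a product base measure, in any dimension and for any input, with possibly dependent coordinates,*

$$\mathrm{mmse}_3\le54\,\mathbb E\big[M_{\max}(\mathbf X)^2v(\mathbf X)\big].$$

*In particular, if $M_{\max}^2\le\Gamma M_{\min}^2$ almost surely, then with $\kappa=M_{\min}^2/4$,*

$$\frac{\mathrm{mmse}_3}{216\,\Gamma}\le\mathbb E[\kappa(\mathbf X)v(\mathbf X)]\le\mathrm{mmse}_1.$$

*For $d=1$, one may always take $\Gamma=1$.*

*Proof.* The convex function $\Lambda$ is finite almost everywhere on the support of $h$, because $f_{\mathbf Y}=he^\Lambda$ is integrable. It is therefore finite and smooth in the interior of that support.

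The three observations give three values of each coordinate. Define a random operator $\mathcal B_i$ on functions of $\mathbf y$ as follows:

- in coordinate $i$, apply $\mathcal D_{a,b}$, with $a,b$ the extremes of the three observed values;
- in every other coordinate, average over the three observed values.

Set $\tilde X_i=\mathcal B_i\Lambda$. By (10), $x_i-\tilde X_i=\mathcal B_i\,\iota(\mathbf x;\cdot)$.

Condition on $\mathbf X=\mathbf x$, so that all $3d$ observed values are independent. We may assume $v(\mathbf x)<\infty$. Write the Hoeffding decomposition

$$\iota(\mathbf x;\cdot)=\sum_{J\subseteq\{1,\dots,d\}}g_J.$$

Here $g_J$ depends only on the coordinates in $J$ and has mean zero in each of them, so $v(\mathbf x)=\sum_{J\ne\emptyset}\mathbb E[g_J^2]$. We use three facts.

1. If $i\notin J$, then $\mathcal B_ig_J=0$.
2. If $i\in J$, then $\mathbb E[(\mathcal B_ig_J)^2]\le54M_i^2\,3^{1-|J|}\,\mathbb E[g_J^2]$. Indeed, averaging a mean-zero function over three independent values divides its second moment by $3$, and Lemma 1 handles coordinate $i$.
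3. The variables $\mathcal B_ig_J$ with $J\ni i$ are orthogonal. Two distinct such sets differ at some $j\ne i$. One variable has mean zero over the $j$th triple, and the other does not depend on that triple.

Consequently,

$$\sum_i\frac{\mathbb E[(x_i-\tilde X_i)^2]}{M_i^2}\le54\sum_{J\ne\emptyset}|J|\,3^{1-|J|}\,\mathbb E[g_J^2]\le54\,v(\mathbf x).$$

Multiplying by $M_{\max}(\mathbf x)^2$ and averaging over $\mathbf X$ proves the first claim. The second follows from it and (2). ∎

### C. Example: Two Observations Do Not Suffice

For $a\ge1$, let $h(y)=e^{-a|y|}\,\mathbb 1\{|y|\le1\}$, and let $X=\pm a$ with equal probability. On $[-1,1]$,

$$f_{Y|X}(y|a)=f_{Y|X}(-y|-a)=\frac{\min\{1,e^{2ay}\}}{c_a},\qquad1\le c_a\le\tfrac32.$$

Since $\iota(a;y)=\log2-\log(1+e^{-2ay})$,

$$v(\pm a)\le\frac1{2a}\int_{\mathbb R}\min\{1,e^t\}\log^2(1+e^{-t})\,dt=O(1/a).$$

A density bounded by $1$ has variance at least $1/12$. Testing the Poincaré inequality on $g(y)=y$ shows that every valid constant satisfies $\kappa\le12$. The right side of (2) is therefore $O(1/a)$, even with the best constant.

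With two observations, the posterior variance is $a^2\,\mathrm{sech}^2(a(Y_1+Y_2))$. Given $X=a$, both observations fall in $[0,1/(2a)]$ with probability at least $1/(9a^2)$. By symmetry,

$$\mathrm{mmse}_2\ge\frac{\mathrm{sech}^2(1)}9\qquad\text{for every }a\ge1.$$

Letting $a\to\infty$ shows that (2) does not dominate any fixed positive multiple of $\mathrm{mmse}_2$. Together with Theorem 5, this shows that three is exactly the number of observations needed for a uniform guarantee over scalar log-concave families. We leave open the case of general nonproduct log-concave base measures.

## Appendix A: Proof of Theorem 3

*Step 1: a general inequality.* Suppose $\mathbb E\|\mathbf X\|^2<\infty$. By orthogonality,

$$m(s)=\mathbb E\big\langle\mathbf X,\ \mathbf X-\mathbb E[\hat{\mathbf x}(\mathbf Y)|\mathbf X]\big\rangle.$$

Cauchy–Schwarz and Theorem 1 give

$$P(s)\ge w_1\ge\frac{m(s)^2}{\mathbb E\|\mathbf X\|^2}. \tag{11}$$

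*Step 2: one block.* Fix $t>0$. For a large integer $A$, let the input be uniform on $\{\sqrt A\,\mathbf e_j:j\le n\}$, where $n=\lceil e^{At/2}\rceil$. We verify the known all-or-nothing limit: as $A\to\infty$,

$$\frac{m(s)}A\to\mathbb 1\{s<t\}\qquad(s\ne t). \tag{12}$$

Let $\beta=\sqrt{As}$ and suppose that the true index is $1$. Its posterior probability is

$$p=\frac{e^{\beta^2+\beta Z_1}}{e^{\beta^2+\beta Z_1}+\sum_{j\ge2}e^{\beta Z_j}},$$

and $m(s)=A(1-\mathbb E p)$. The maximum $Z^*=\max_{j\ge2}Z_j$ satisfies $Z^*/\sqrt{At}\to1$ in probability.

If $s<t$, then $p\le e^{\beta(\beta+Z_1-Z^*)}\to0$ in probability. If $s>t$, maximum likelihood decoding gives $m(s)\le2A\Pr(Z^*\ge\beta+Z_1)=o(A)$. This proves (12).

*Step 3: several blocks.* Choose an integer $r\ge\max\{2,2/\varepsilon\}$. Let $\mathbf X$ consist of $r-1$ independent blocks with the same $A$ and thresholds $t_i=q^{-1}(i/r)$. Put $N=Ar$, and let $m_i$ be the MMSE of block $i$. Both $m$ and $P$ add over independent blocks, so (11) gives

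$$\frac1r\sum_i\Big(\frac{m_i(s)}A\Big)^2\le\frac{P_{\mathbf X}(s)}N\le\frac{m_{\mathbf X}(s)}N=\frac1r\sum_i\frac{m_i(s)}A.$$

The two outer functions are nonincreasing and take values in $[0,1]$. By (12), both converge to $j/r$ at the point $u_j=q^{-1}((j+\frac12)/r)$, for $0\le j\le r-1$.

For large $A$, both are therefore within $1/r$ of $q$ at every $u_j$. On each of the intervals into which these points divide $(0,\infty)$, the function $q$ varies by at most $1/r$. By monotonicity, both functions are within $2/r\le\varepsilon$ of $q$ everywhere. ∎

## Appendix B: Proof of Lemma 1

We first prove an instance of Calderón's formula: for $g\in L^2(\mathbb R)$,

$$\iint_{a<b}(b-a)\,(\mathcal D_{a,b}\,g)^2\,da\,db=9\int g^2. \tag{13}$$

Change variables to the midpoint and the length $\ell=b-a$; the Jacobian is $1$. For fixed $\ell$, the slope is a convolution in the midpoint. Its Fourier multiplier has modulus

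$$\frac{24\,|\sin u-u\cos u|}{\ell^3\xi^2},\qquad u=\frac{\ell|\xi|}2.$$

For every $\xi\ne0$, integrating the square of this expression against $\ell\,d\ell$ gives

$$36\int_0^\infty\frac{(\sin u-u\cos u)^2}{u^5}\,du=36\left[-\frac{(\sin u-u\cos u)^2}{4u^4}-\frac{\sin^2u}{4u^2}\right]_0^\infty=9.$$

Plancherel's theorem now gives (13).

The minimum and maximum of three draws have joint density

$$6f(a)f(b)\int_a^bf\ \le\ 6M^2(b-a)\min\{f(a),f(b)\}.$$

By log-concavity, $I_\lambda=\{f>\lambda\}$ is an interval. If $a,b\in I_\lambda$, then $\mathcal D_{a,b}\,g=\mathcal D_{a,b}(g\mathbb 1_{I_\lambda})$. Also, $\min\{f(a),f(b)\}=\int_0^\infty\mathbb 1\{a,b\in I_\lambda\}\,d\lambda$. Applying (13) to each $g\mathbb 1_{I_\lambda}$ yields

$$\mathbb E\big[(\mathcal D_{a,b}\,g)^2\big]\le6M^2\int_0^\infty9\int_{I_\lambda}g(t)^2\,dt\,d\lambda=54M^2\int g^2f.\qquad∎$$
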